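# A Closed Formula for Decomposing Farkas Interpolants

Claude

*Autonomous unpublished manuscript*

**Abstract** A Farkas interpolant is a weighted sum of linear inequalities in which the local variables cancel. Blicha, Hyvärinen, Kofroň and Sharygina showed that, once the inequalities of weight zero are dropped, the weight vector can be split in polynomial time into $n$ linearly independent non-negative vectors that each cancel the local variables. Here $n$ is the dimension of the space of all cancelling vectors. Their proof constructs a special basis of this space and repairs it in a loop while tracking the coordinates of the weight vector. We prove the same theorem, with the same complexity bound, by a closed formula whose verification takes one paragraph. The idea is to start from vectors that sum to zero. No special basis, coordinates or loop invariant are then needed.

**Keywords** Craig interpolation · Linear real arithmetic · Farkas' lemma · Non-negative basis

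## 1 Introduction

Many model checkers build inductive invariants from Craig interpolants. For an unsatisfiable pair $(A,B)$ of linear systems, the usual interpolant comes from Farkas' lemma: take a non-negative combination of all inequalities that gives a contradiction, and keep the part contributed by $A$. The result is a single inequality, which may be too weak for the search for an invariant to terminate.

Blicha, Hyvärinen, Kofroň and Sharygina [2, 3] proposed to split this sum into partial sums, each free of the variables local to $A$, and to use their conjunction. The main result of [3] guarantees that such a splitting of the given weights is found whenever a non-trivial one exists. Its mathematical content is the following statement.

> If the kernel of a rational matrix has dimension $n$ and contains a given strictly positive vector $\mathbf v$, then one can compute in polynomial time a basis of the kernel consisting of $n$ non-negative vectors with sum $\mathbf v$.

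In [3] this is the correctness and complexity of Algorithm 1, established through Lemmas 2–4. The work there lies in making a basis non-negative while keeping the coordinates of $\mathbf v$ positive.

We avoid that work by a change of starting point. If vectors sum to zero and we add multiples of $\mathbf v$ to them, their sum is a multiple of $\mathbf v$, *whichever multiples we add*. Each vector can therefore be made non-negative without regard to the others. This paper contributes:

1. a short proof of the full theorem of [3], using only elementary linear algebra, and Gaussian elimination for the running time;
2. a description of the possible outputs of the resulting formula, which shows that every decomposition returned by Algorithm 1 of [3] is among them.

Sec. 2 explains why two more obvious arguments fall short, and Sec. 3 discusses earlier work. Secs. 4 and 5 give the definitions and the link to interpolation. The proof is in Sec. 6, and Sec. 7 concludes.

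## 2 Motivation

Consider the following instance, taken from [3, Example 2]:

$$
\begin{aligned}
A&=\{x_1+x_2\le0,\;\; -x_1+x_3\le0,\;\; x_1+x_4\le0,\;\; -x_1+x_5\le0\},\\
B&=\{-x_2-x_3-x_4-x_5\le-1\}.
\end{aligned}
$$

Summing $A$ with the weights $\mathbf v=(1,1,1,1)$ gives the Farkas interpolant $x_2+x_3+x_4+x_5\le0$. The weights that cancel the local variable $x_1$ form the kernel of $M=(1\;\;{-1}\;\;1\;\;{-1})$, which has dimension three. We therefore want three independent non-negative kernel vectors with sum $\mathbf v$.

A first attempt is to use Carathéodory's theorem and write $\mathbf v$ in terms of independent extreme rays of the cone of non-negative kernel vectors. These rays are generated by

$$(1,1,0,0),\quad(0,0,1,1),\quad(1,0,0,1),\quad(0,1,1,0).$$

Any three of these vectors form a basis, but two of the three already sum to $\mathbf v$. The third gets coefficient zero, so we obtain only two components.

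A second attempt is to take any basis and add multiples of $\mathbf v$ until it is non-negative. The same triples show that this is insufficient: they are non-negative already, yet $\mathbf v$ has a zero coordinate in each. Something must ensure that all $n$ vectors take part in the sum. In our proof, the zero-sum condition does this.

## 3 Related work

Interpolation by weighted sums goes back to Pudlák [8] and McMillan [7]; see Rümmer [9] for a recent survey. Cimatti, Griggio and Sebastiani [4] obtain conjunctions of inequalities by leaving out those summations in a refutation that are not needed to eliminate local variables. Their method can miss a decomposition [3, Sec. 6.3].

Decomposed interpolants were introduced in [2], with a heuristic for finding them, and were extended to tree interpolation by Asadi et al. [1]. The guarantee that we reprove is due to Blicha et al. [3]. That paper is the closest earlier work, and we know of no simpler published proof. The notion of decomposition and the soundness argument in Sec. 5 are theirs as well.

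Both ingredients of our formula are known. Removing negative entries by adding a multiple of a positive vector is folklore, and [3] does it with the same ratios that we use. A basis together with the negative of its sum is the standard minimal positive basis in the theory of positive linear dependence [5]. Behind it is the elementary picture of a simplex placed around an interior point of a convex set. Our contribution is to observe that combining these two ingredients removes the need for all three lemmas in the correctness proof of [3].

## 4 Preliminaries

*Linear algebra.* Vectors and matrices are rational, and $\mathbf v[j]$ is the $j$-th entry of $\mathbf v$. Inequalities between vectors are read entrywise. In particular, $\mathbf v>\mathbf 0$ means that every entry is positive.

We use one standard algorithmic fact. For an $l\times m$ matrix whose kernel has dimension $d$, Gaussian elimination computes a basis of the kernel in $O(m^2l+dm)$ arithmetic operations, and in time polynomial in the bit size of the matrix [6], [10, Sec. 3.3].

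*Linear systems.* Let $A$ be a system $C_A\mathbf x\le\mathbf c_A$ of $m$ inequalities over real variables, some of which may be strict. For $\mathbf w\ge\mathbf 0$, define the weighted sum

$$I(\mathbf w):=\big(\mathbf w^{\mathsf T}C_A\mathbf x\le\mathbf w^{\mathsf T}\mathbf c_A\big).$$

It is read as strict exactly when some strict inequality of $A$ has positive weight. Since inequalities may be added and multiplied by positive numbers, for non-negative weights we have

$$
A\implies I(\mathbf w),\qquad
I(\mathbf w_1)\wedge\dots\wedge I(\mathbf w_s)\implies I(\mathbf w_1+\dots+\mathbf w_s).
\tag{1}
$$

*Craig interpolation.* Let $B$ be a second linear system such that $A\wedge B$ is unsatisfiable. A variable of $A$ is *shared* if it occurs in $B$, and *local* otherwise. An *interpolant* for $(A,B)$ is a formula over the shared variables that follows from $A$ and is inconsistent with $B$.

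As in [3], the input includes *Farkas coefficients*. These are weights $\mathbf k_A,\mathbf k_B\ge\mathbf 0$ for which the weighted sum of $A$ and $B$ together is a false inequality without variables. An inequality of weight zero has weight zero in every non-negative splitting of $\mathbf k_A$, so we drop it. If no inequality of $A$ remains, then $\top$ is an interpolant and there is nothing to split. From now on, $m\ge1$ and $\mathbf k_A>\mathbf 0$.

Let $L\in\mathbb Q^{m\times l}$ consist of the columns of $C_A$ that belong to the local variables. Then $I(\mathbf w)$ contains only shared variables if and only if $\mathbf w\in\ker(L^{\mathsf T})$. We have $\mathbf k_A\in\ker(L^{\mathsf T})$, because the local variables cancel in the total sum and do not occur in $B$. The inequality $I(\mathbf k_A)$ is the *Farkas interpolant*.

## 5 Decomposed Interpolants

**Definition 1** A *decomposition* of size $s$ is a list of non-zero vectors $\mathbf w_1,\dots,\mathbf w_s\ge\mathbf 0$ in $\ker(L^{\mathsf T})$ with sum $\mathbf k_A$. Its *decomposed interpolant* is $I(\mathbf w_1)\wedge\dots\wedge I(\mathbf w_s)$. The decomposition is *independent* if its vectors are linearly independent, and *trivial* if they are all multiples of $\mathbf k_A$.

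A trivial decomposition only repeats the Farkas interpolant. As in [3], independence refers to the weight vectors.

**Theorem 1** ([2, 3]) *Every decomposed interpolant is an interpolant for $(A,B)$ and implies the Farkas interpolant.*

*Proof* Only shared variables occur, since each $\mathbf w_i$ lies in $\ker(L^{\mathsf T})$. By (1), the conjunction follows from $A$ and implies $I(\mathbf k_A)$. The latter is inconsistent with $B$, because adding the $\mathbf k_B$-weighted sum of $B$ to it gives a false inequality. ∎

## 6 Finding Decompositions

### 6.1 Decomposing by a Closed Formula

The following procedure is to be run with $M=L^{\mathsf T}$ and $\mathbf v=\mathbf k_A$.

> **Procedure Split**
>
> **input:** $M\in\mathbb Q^{l\times m}$ with $m\ge1$, and $\mathbf v\in\ker(M)$ with $\mathbf v>\mathbf 0$
>
> 1. Compute any basis $\mathbf u_1,\dots,\mathbf u_{n-1}$ of $\{\mathbf u\in\ker(M)\mid \mathbf u[m]=0\}$. If it is empty, return $\mathbf v$.
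> 2. Set $\mathbf u_n=-(\mathbf u_1+\dots+\mathbf u_{n-1})$.
> 3. Return $\mathbf w_1,\dots,\mathbf w_n$, where
>
> $$t_i=\max_{j}\frac{-\mathbf u_i[j]}{\mathbf v[j]},\qquad T=t_1+\dots+t_n,\qquad \mathbf w_i=\frac{\mathbf u_i+t_i\mathbf v}{T}.$$

**Theorem 2** *Let $\mathbf v\in\ker(M)$ and $\mathbf v>\mathbf 0$. Then Split returns a basis of $\ker(M)$ whose vectors are non-negative and sum to $\mathbf v$.*

*Proof* Since $\mathbf v[m]\ne0$, the space in step 1 is a hyperplane of $\ker(M)$ that does not contain $\mathbf v$. Hence $\mathbf v,\mathbf u_1,\dots,\mathbf u_{n-1}$ is a basis of $\ker(M)$, which settles the case $n=1$. Let $n\ge2$. By the choice of $t_i$ and of $\mathbf u_n$,

$$\mathbf u_i+t_i\mathbf v\ge\mathbf 0\quad\text{for all } i,\qquad\qquad\sum_{i=1}^n(\mathbf u_i+t_i\mathbf v)=T\mathbf v.$$

The first summand is non-zero because $\mathbf u_1$ and $\mathbf v$ are independent, so $T>0$. Thus the $\mathbf w_i$ are non-negative kernel vectors with sum $\mathbf v$. Their span contains $\mathbf v$, and therefore also each $\mathbf u_i=T\mathbf w_i-t_i\mathbf v$. These $n$ vectors thus span the $n$-dimensional space $\ker(M)$, so they form a basis. ∎

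*Example 1* For the instance of Sec. 2, step 1 may return the vectors $\mathbf u_1,\mathbf u_2$ below. Since $\mathbf v=(1,1,1,1)$, adding $t_i\mathbf v$ subtracts the smallest entry of $\mathbf u_i$ from all its entries.

| $i$ | $\mathbf u_i$ | $t_i$ | $\mathbf u_i+t_i\mathbf v$ | inequality |
|---|---|---|---|---|
| 1 | $(1,1,0,0)$ | 0 | $(1,1,0,0)$ | $x_2+x_3\le0$ |
| 2 | $(-1,0,1,0)$ | 1 | $(0,1,2,1)$ | $x_3+2x_4+x_5\le0$ |
| 3 | $(0,-1,-1,0)$ | 1 | $(1,0,0,1)$ | $x_2+x_5\le0$ |

Here $T=2$, and the decomposition is the one computed in [3, Example 2].

*Complexity of Split.* For step 1, compute a kernel basis of $M$ with its last column deleted, and append a zero to each vector. This takes $O(m^2l+nm)$ arithmetic operations. Steps 2 and 3 take $O(nm)$ operations and comparisons. The total is $O(m^2l+nm)$, as in [3].

The bit complexity is polynomial too. After the elimination there is a fixed number of stages. Each number formed in a stage is a signed sum or a maximum of at most $m$ numbers from earlier stages, or a product or quotient of two.

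We can now state the guarantee of [3] in full.

**Corollary 1** *Let $(A,B)$ be given with Farkas coefficients such that $\mathbf k_A>\mathbf 0$. Suppose that $A$ has $m\ge1$ inequalities, strict or non-strict, and $l$ local variables, and let $n=\dim\ker(L^{\mathsf T})$.*

1. *Split computes an independent decomposition of size $n$ in $O(m^2l+nm)$ arithmetic operations and in polynomial time. The corresponding conjunction is an interpolant for $(A,B)$ that implies the Farkas interpolant.*
2. *No independent decomposition of $\mathbf k_A$ is larger.*
3. *A non-trivial decomposition of $\mathbf k_A$ exists if and only if $n\ge2$, and in that case Split returns one.*

*Proof* Part 1 combines Theorems 1 and 2 with the complexity bound. Part 2 holds because all vectors of a decomposition lie in a space of dimension $n$. For part 3, if $n=1$, then every kernel vector is a multiple of $\mathbf k_A$. If $n\ge2$, then the $n$ independent vectors returned cannot all be multiples of $\mathbf k_A$. ∎

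Inequalities without local variables need no separate treatment in this proof. They can still be kept as conjuncts of their own, as in [3, Sec. 6.1], with Split applied to any remaining inequalities. Each zero row of $L$ contributes a coordinate axis as a direct summand of $\ker(L^{\mathsf T})$, so the result is again independent and of size $n$.

### 6.2 Comparison with the Original Approach

The table lists the steps of the correctness proof in [3] and what becomes of them here.

| Step in [3] | In the present proof |
|---|---|
| Analyse the pivot and free columns of the reduced row echelon form, to obtain a basis in which $\mathbf v$ has positive coordinates (Lemma 2) | Any basis will do in step 1, and no coordinates are computed |
| Show that each update preserves the basis property (Lemma 3) | The identity $\mathbf u_i=T\mathbf w_i-t_i\mathbf v$ |
| Recompute the coordinates of $\mathbf v$ after each update and show that they stay positive (Lemma 4) | The zero sum gives all vectors the same coefficient $1/T$ |
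| Maintain these invariants through a loop, prove termination and bound the number of iterations | There is no repair loop |

A shorter existence proof could come at the price of less useful interpolants, for instance if all its weight vectors were small perturbations of $\mathbf v/n$. The next statement shows that Split loses none of the decompositions of the original algorithm. It is not needed for Theorem 2 or Corollary 1.

**Proposition 1** *Let $\mathbf v\in\ker(M)$, $\mathbf v>\mathbf 0$ and $n=\dim\ker(M)\ge2$. As the basis in step 1 varies, the outputs of Split are exactly the non-negative bases of $\ker(M)$ with sum $\mathbf v$ in which every vector has a zero entry.*

*Proof* An output vector $\mathbf w_i$ vanishes at any index that attains the maximum defining $t_i$. Together with Theorem 2, this gives one inclusion.

Conversely, let $\mathbf w_1,\dots,\mathbf w_n$ be such a basis. Put $s_i=\mathbf w_i[m]/\mathbf v[m]$ and $\mathbf u_i=\mathbf w_i-s_i\mathbf v$. Then $\mathbf u_i[m]=0$, $\sum_i s_i=1$ and $\sum_i\mathbf u_i=\mathbf 0$. The vectors $\mathbf v,\mathbf u_1,\dots,\mathbf u_{n-1}$ span $\ker(M)$, so $\mathbf u_1,\dots,\mathbf u_{n-1}$ is a valid choice in step 1, and step 2 produces $\mathbf u_n$. As $\mathbf w_i$ is non-negative and has a zero entry,

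$$t_i=s_i-\min_j\frac{\mathbf w_i[j]}{\mathbf v[j]}=s_i.$$

Hence $T=1$, and Split returns $\mathbf w_1,\dots,\mathbf w_n$. ∎

For $n\ge2$, every output of Algorithm 1 of [3] has this form. Each of its initial basis vectors vanishes on $n-1$ free columns, each update creates a zero in the updated vector, and the final scaling preserves zeros. For $n=1$, both procedures return $\mathbf v$. Every output of that algorithm is therefore an output of Split for a suitable choice in step 1.

## 7 Conclusion

The decomposition theorem of Blicha et al. follows from one kernel computation and one formula: complete the computed vectors to a family with sum zero, shift each along the Farkas vector until it is non-negative, and divide by the total shift. The size of the decomposition, its linear independence, the implication of the Farkas interpolant and the complexity bound are all retained. The interpolant obtained depends on the basis chosen in step 1. We have run no experiments on which choice serves a model checker best.

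## References

1. S. Asadi, M. Blicha, A. E. J. Hyvärinen, G. Fedyukovich, N. Sharygina. Farkas-based tree interpolation. In *SAS 2020*. Springer, 2020.
2. M. Blicha, A. E. J. Hyvärinen, J. Kofroň, N. Sharygina. Decomposing Farkas interpolants. In *TACAS 2019*. Springer, 2019.
3. M. Blicha, A. E. J. Hyvärinen, J. Kofroň, N. Sharygina. Using linear algebra in decomposition of Farkas interpolants. *Int. J. Softw. Tools Technol. Transf.* 24(1), 111–125, 2022.
4. A. Cimatti, A. Griggio, R. Sebastiani. Efficient generation of Craig interpolants in satisfiability modulo theories. *ACM Trans. Comput. Log.* 12(1), 2010. arXiv:0906.4492.
5. C. Davis. Theory of positive linear dependence. *Amer. J. Math.* 76, 733–746, 1954.
6. J. Edmonds. Systems of distinct representatives and linear algebra. *J. Res. Nat. Bur. Standards* 71B, 241–245, 1967.
7. K. L. McMillan. An interpolating theorem prover. *Theoret. Comput. Sci.* 345(1), 101–121, 2005.
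8. P. Pudlák. Lower bounds for resolution and cutting plane proofs and monotone computations. *J. Symb. Log.* 62(3), 981–998, 1997.
9. P. Rümmer. Craig interpolation in program verification. arXiv:2602.08532, 2026.
10. A. Schrijver. *Theory of Linear and Integer Programming*. Wiley, 1986.
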